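# Filling Coverage Holes: Degrees of Freedom and Nonlinear Reconstruction of Homogeneous Fields with Independent Harmonics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor network seldom reaches every part of the region it monitors, and linear filtering of a white field then leaves an error at least as large as the uncovered area. We determine how much the sink can learn when it is not restricted to linear filters. The field is bandlimited, and its harmonics are independent and circularly symmetric. In each of finitely many bands they share a law that has finite variance and a Rényi information dimension. These laws are otherwise arbitrary and may be singular. The delivered samples have i.i.d. positions with an arbitrary density.

Letting first the network size and then the signal-to-noise ratio grow, we compute the degrees of freedom exactly, as a minimum cut between the information dimensions and the sampling density. Under a strict Gale–Ryser condition, the minimum mean square error tends to zero over the whole region, holes included. For example, a field with fixed amplitudes and random phases can be recovered across a hole of any shape that occupies less than half of the region. The main tool holds for every matrix with bounded columns: independent circular variables yield at least as many degrees of freedom as sparse Gaussian variables of the same information dimension.

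## I. Introduction

In environmental monitoring, sensors scattered over a region report noisy samples of a physical field to a sink. Obstacles keep the sensors out of some areas, while fading and collisions remove more packets from some locations than from others. The sink therefore works with a very uneven set of samples.

Nordio and Chiasserini [1] analyzed the linear minimum mean square error (LMMSE) filter in this setting. If the sampling density vanishes outside a set $\mathcal A$, the normalized error is at least $1-|\mathcal A|$, however many sensors are deployed. They concluded that holes must be very small. The LMMSE filter is optimal for Gaussian fields. For other fields, the question remains whether this limit comes from the network or from the filter.

We study this question for statistically homogeneous fields with independent harmonics, under the assumptions of Section III. Suppose first that all harmonics have the same law, of information dimension $\delta\in[0,1]$. Let $\rho(x)$ be the local number of samples per Nyquist cell, and put $R=\int\min\{1,\rho\}$. We prove two facts:

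- the sink receives exactly $\min\{\delta,R\}$ degrees of freedom per harmonic;
- if $\delta<R$, the optimal estimator has no error floor.

When the law varies from band to band, one inequality is replaced by a system of Gale–Ryser type. No regularity is imposed on the holes or on the amplitude law. The latter may be discrete, have a density, live on a Cantor set, or mix all three.

Singular laws are the main difficulty. Such a source does not lie on a union of subspaces, so ranks of submatrices do not describe it. Nor can a hole be treated as a generic projection, since it is fixed. We overcome this with a scalar entropy inequality, which allows the harmonics to be replaced one at a time by sparse Gaussian ones.

Section II discusses earlier work, and Sections III and IV give the model and the notation. The results are stated in Section V and applied in Section VI. Section VII concludes, and the appendices contain the proofs.

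## II. Related Work

The spectra of random Vandermonde matrices were studied in [1]–[4]. They determine the performance of linear filters. The bound of one degree of freedom per Nyquist cell goes back to Landau [5], and Lemma C.1 adapts his argument.

Wu and Verdú [6] identified the information dimension as the threshold for noisy compressed sensing. They treat arbitrary laws with optimal nonlinear encoders, and laws without a singular continuous part with Gaussian matrices. Spatially coupled Gaussian matrices attain the threshold for general laws [7], and [8] computes the mutual information for further random ensembles. These matrices have none of the rigid structure that a hole creates.

For Fourier measurements, Donoho and Stark [9] used sparsity to restore missing segments, and [10] gives sufficient conditions for variable-density sampling, with logarithmic factors. For a matrix of fixed size, [11] expresses degrees of freedom through information dimension and shows how arithmetic resonances affect them. The Zamir–Feder inequality [12] is uniform in the size, but it leads to the product $\delta R$ in place of $\min\{\delta,R\}$.

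Our proofs borrow several ideas.

- Lemma A.1 combines Marstrand's projection argument [13] with Mattila's bound on circular averages [14]. A sharp theorem for that family of projections appears in [15].
- Lemma A.2 uses local entropy averages [16] and a multiscale decomposition in the spirit of [17].
- The narrow-band multipliers of Lemma B.1 are a standard device in sampling theory [18]. Deterministic integer sets with related completeness properties are constructed in [19].
- Lemma B.2 is a log-determinant analogue of the concavity of Poisson rounding for matroid ranks [20].
- Appendix D uses extrinsic information as in the area theorem of coding theory [21].

## III. Network Model

The region is the unit cube, identified with the torus $\mathbb T^d$, $d\ge1$. Let $\Lambda=\{0,\dots,n-1\}^d$ and $N=n^d$. A vector $\mathbf a\in\mathbb C^\Lambda$ defines the field
$$s_{\mathbf a}(x)=N^{-1/2}\sum_{\ell\in\Lambda}a_\ell e^{2\pi{\rm i}\ell\cdot x}.$$

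The sink receives $m$ samples. Their positions $\mathbf x=(x_1,\dots,x_m)$ are known to it and are i.i.d. with an arbitrary density $f$, which accounts for both holes and losses. The observations are
$$\mathbf y=\mathbf A\mathbf a+\gamma^{-1/2}\mathbf n,\qquad A_{q\ell}=N^{-1/2}e^{2\pi{\rm i}\ell\cdot x_q}.$$
The noise $\mathbf n$ is standard complex Gaussian, and $\mathbf a,\mathbf x,\mathbf n$ are independent. We assume $N/m\to\beta\in(0,\infty)$ and write $\rho=f/\beta$ and $\mathcal A=\{f>0\}$.

Set
$$\mathbf G=\mathbf A^{\sf H}\mathbf A=\sum_q\mathbf v(x_q)\mathbf v(x_q)^{\sf H},\qquad \mathbf v(x)=N^{-1/2}\big(e^{-2\pi{\rm i}\ell\cdot x}\big)_{\ell\in\Lambda}.$$
This is $m/N$ times the matrix $\mathbf V\mathbf V^{\sf H}$ of [1]. Its principal submatrix on $S\subset\Lambda$ is denoted by $\mathbf G_S$.

The frequency cube $[0,1)^d$ is divided into bands $\Omega_1,\dots,\Omega_K$, with volumes $w_i>0$ and boundaries of measure zero. Let $\Lambda_i=\Lambda\cap n\Omega_i$. The $a_\ell$ are independent, and have law $P_i$ for $\ell\in\Lambda_i$.

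Each $P_i$ is assumed to be *admissible*: it is invariant under rotations of $\mathbb C$, has finite variance, and has an information dimension $\delta_i$ in the sense of Definition IV.1. Rotation invariance makes the field homogeneous. Conversely, homogeneity forces it for every $a_\ell$ with $\ell\ne0$.

## IV. Preliminaries

### A. Definitions

Logarithms are binary, and $h$ denotes differential entropy. For a real or complex random variable $U$, let $Q_t(U)$ be the dyadic cell of side $2^{-t}$ that contains $U$. Put $H_t(U)=H(Q_t(U))$.

**Definition IV.1.** The *information dimension* of a complex variable $X$ is $\delta=\lim_t H_t(X)/(2t)$. Its amplitude $r=|X|$, of law $\nu$, is *thin* if $-t^{-1}\log\nu(Q_t(r))$ converges almost surely to a possibly random limit smaller than $1$.

Discrete amplitudes and Cantor-distributed amplitudes are thin.

**Definition IV.2.** The *effective coverage* at bandwidth $w$ is
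$$R(w)=\int_{\mathbb T^d}\min\{w,\rho(x)\}\,dx .$$
For $B\subset\{1,\dots,K\}$ write $w(B)=\sum_{i\in B}w_i$. A vector $(p_i)\in[0,1]^K$ is *subcritical* if
$$\sum_{i\in B}w_ip_i<R(w(B))\qquad\text{for every nonempty }B. \tag{1}$$
It is *supercritical* if the opposite strict inequality holds for some $B$.

Condition (1) is a continuous form of the Gale–Ryser condition on the row and column sums of a zero–one matrix.

Our performance measures are
$$\mathcal I_n(\gamma)=\tfrac1N I(\mathbf a;\mathbf y\mid\mathbf x),\qquad {\rm MMSE}_n(\gamma)=\tfrac1N\mathbb E\|\mathbf a-\mathbb E[\mathbf a\mid\mathbf x,\mathbf y]\|^2 .$$
By Parseval's identity, the second is the mean square error of the field over the entire region.

**Definition IV.3.** A quantity $q(n,\gamma)$ is *negligible* if $\lim_{\gamma\to\infty}\limsup_{n\to\infty}|q(n,\gamma)|=0$. The harmonics are *recoverable at the noise level* if some possibly randomized estimator makes
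$$\tfrac1N\sum_\ell\mathbb P\big(|\hat a_\ell-a_\ell|>\gamma^{-1/2+\varepsilon}\big)$$
negligible for every $\varepsilon>0$.

The order of the limits matters. At fixed $n$ and zero noise, analytic continuation would make holes irrelevant.

### B. Known results

We use three standard facts. The symbols $Z,Z_1,\dots$ denote independent standard complex Gaussian variables.

**(F1)** If $\mathbb E|U-U'|^2\le c^24^{-t}$, then $H(Q_t(U)\mid Q_t(U'))\le2\log(1+c)+O(1)$. If $U$ has finite variance and $\sigma$ is within a constant factor of $2^{-t}$, then $h(U+\sigma Z)=H_t(U)-2t+O(1)$.

**(F2)** For independent vectors, $h(Y+\sum_jU_j)-h(Y)\le\sum_j[h(Y+U_j)-h(Y)]$ whenever these entropies are finite [22].

**(F3)** Let $g$ be a nondecreasing submodular set function with $g(\emptyset)=0$, and let $c_i\ge0$. The maximum of $\sum_i z_i$, subject to $0\le z_i\le c_i$ and $\sum_{i\in B}z_i\le g(B)$ for all $B$, equals $\min_B[g(B)+\sum_{i\notin B}c_i]$ [23].

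## V. Fields with Generic Amplitude Law

Theorems V.1, V.2 and V.4 refer to the model of Section III. The first gives the degrees of freedom.

**Theorem V.1.** The difference $\mathcal I_n(\gamma)/\log\gamma-\Delta$ is negligible, where
$$\Delta=\min_{B\subset\{1,\dots,K\}}\Big[R(w(B))+\sum_{i\notin B}w_i\delta_i\Big].$$

*Proof:* See Appendix C.

The sink thus collects all $\bar\delta=\sum_i w_i\delta_i$ degrees of freedom of the field exactly when $(\delta_i)$ is not supercritical. This alone does not imply a small error, because a bounded number of missing bits per harmonic could keep the error large. The next theorem excludes this under (1).

**Theorem V.2.**

(a) If $(\delta_i)$ is subcritical, then ${\rm MMSE}_n(\gamma)$ is negligible.

(b) If $(\delta_i)$ is subcritical and all amplitudes are thin, the harmonics are recoverable at the noise level.

(c) If $(\delta_i)$ is supercritical, they are not recoverable at the noise level.

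(d) If the masses of the absolutely continuous parts of the $P_i$ form a supercritical vector, then $\inf_\gamma\liminf_n{\rm MMSE}_n(\gamma)>0$.

*Proof:* See Appendix D.

Apart from cases of equality, (1) is therefore necessary and sufficient in two settings. For thin amplitudes, it characterizes recovery at the noise level. For an atom at zero plus a density, $\delta_i$ equals the absolutely continuous mass, and (1) characterizes the absence of a floor.

Both theorems rest on the following comparison, which uses no Fourier structure.

**Theorem V.3.** Fix admissible laws $P_1,\dots,P_K$ and $c>0$. There is a function $\epsilon(\gamma)\to0$ with the following property. Let $\mathbf B$ be any complex matrix with $N$ columns, each of norm at most $c$. Let the $a_\ell$ be independent, each with one of the given laws. Let $S$ contain each $\ell$ independently, with probability equal to the information dimension of $a_\ell$. Then, for $\gamma\ge2$,
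$$I(\mathbf a;\mathbf B\mathbf a+\gamma^{-1/2}\mathbf n)\ \ge\ \mathbb E\log\det\big(\mathbf I+\gamma(\mathbf B^{\sf H}\mathbf B)_S\big)-N\epsilon(\gamma)\log\gamma .$$

*Proof:* See Appendix A.

The right-hand side is then controlled through the $\eta$-transform of $\mathbf G_S$.

**Theorem V.4.** Let $(p_i)$ be subcritical. Let $S$ be independent of $\mathbf x$ and contain each $\ell\in\Lambda_i$ independently with probability $p_i$. Then
$$\eta_n(\gamma)=\tfrac1N\mathbb E\,{\rm Tr}(\mathbf I+\gamma\mathbf G_S)^{-1}$$
is negligible.

*Proof:* See Appendix B.

**Remark V.1.** Rotation invariance cannot simply be dropped. Real Gaussian harmonics have $\delta=1/2$ and satisfy $s_{\mathbf a}(-x)=\overline{s_{\mathbf a}(x)}$. Take a dense uniform network on a set $\mathcal A=-\mathcal A$ of measure $0.6$. Every sensor can be reflected into one half of $\mathcal A$. The upper bound in Appendix C then allows at most $0.3$ degrees of freedom, whereas $\min\{\delta,R(1)\}=0.5$.

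## VI. Reconstruction with Holes and Losses

### A. Coverage holes

Let $f$ be uniform on a measurable set $\mathcal A$. Then $R(w)=\min\{w|\mathcal A|,1/\beta\}$, and $(\delta_i)$ is subcritical exactly when
$$\max_i\delta_i<|\mathcal A|\qquad\text{and}\qquad\bar\delta<1/\beta .$$
The richest band limits the area of the holes, and the average dimension sets the number of samples. The shape of the holes plays no role.

With a single band, the following holes are filled as soon as $1/\beta>\delta$.

| Law of a harmonic | $\delta$ | Area of the hole |
|---|---|---|
| Fixed amplitude, uniform phase | $1/2$ | less than $1/2$ |
| The same, present with probability $p$ | $p/2$ | less than $1-p/2$ |
| Middle-third Cantor amplitude | $(1+\log_32)/2\approx0.815$ | less than $1-\delta\approx0.185$ |
| Gaussian, present with probability $p$ | $p$ | less than $1-p$ |

In each case the LMMSE filter loses at least the area of the hole.

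### B. Fading and collisions

Let $G_x$ be the distribution function of the values of $f$ on $\mathcal A$, as in [1]. Then
$$R(w)=|\mathcal A|\int_0^w\big(1-G_x(\beta s)\big)\,ds .$$
So $G_x$, which governs the linear filter, also determines $\Delta$.

With one band, if $0<\delta\sup f<1$, the critical ratio is $\beta=1/\delta$, as for uniform sampling. Uneven losses then matter only through the number of packets delivered.

In the fading model of [1], $f(x)=be^{-a|x|^2}$ on the centered unit square, and $a=5$ dB gives $b\approx1.61$. The last conclusion therefore holds for $\delta<0.62$. In the contention model, $f$ takes values $f_j$ on areas $A_j$, and (1) applies with $R(w)=\sum_j|A_j|\min\{w,f_j/\beta\}$.

## VII. Conclusion

For homogeneous fields with independent admissible harmonics, we found the degrees of freedom that survive holes and losses. We also showed that optimal estimation has no error floor under (1).

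Several questions remain open. We have not decided whether the floor vanishes at equality. In the supercritical case we proved that the floor is positive only under the hypothesis of Theorem V.2(d). The proofs give neither a rate for the mean square error nor an efficient estimator.

## Appendix A: Proof of Theorem V.3

**Lemma A.1.** Let $u\in[0,1]$, $g\in[0,1]^2\subset\mathbb C$ and a uniform angle $\varphi$ be independent. Let $\alpha\in[0,1]$, $\zeta\in[0,2]$, $L\ge2$ and $K_1,K_2\ge1$. Suppose that every ball of radius $\varrho\ge2^{-L}$ has probability at most $K_1\varrho^\alpha$ under $u$, and at most $K_2\varrho^\zeta$ under $g$. Then $V=u+{\rm Re}(e^{-{\rm i}\varphi}g)$ satisfies
$$H_L(V\mid\varphi)\ge\big(\alpha+(1-\alpha)\zeta/2\big)L-\log(K_1K_2)-O(\log L).$$

*Proof:* Let $u',g'$ be independent copies of $u,g$, and form $V'$ from them with the same $\varphi$. By Jensen's inequality, the entropy is at least $-\log\mathbb P(|V-V'|\le2^{-L})$. Majorizing the indicator by a Fejér kernel gives
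$$\mathbb P(|V-V'|\le2^{-L})\le C2^{-L}\int_{|k|\le2^L}|\mathbb Ee^{{\rm i}ku}|^2\psi(k)\,dk, \tag{2}$$
where
$$\psi(k)=\mathbb E_\varphi\big|\mathbb E_ge^{{\rm i}k{\rm Re}(e^{-{\rm i}\varphi}g)}\big|^2=\mathbb EJ_0(k|g-g'|).$$

Suppose $\zeta\le1$. For $1\le\lambda\le2^L$, a Gaussian majorant gives
$$\int_{|k|\le\lambda}|\mathbb Ee^{{\rm i}ku}|^2dk\le C\lambda\,\mathbb Ee^{-\lambda^2(u-u')^2/4}\le CK_1\lambda^{1-\alpha}.$$
The Bessel function satisfies $|J_0(s)|\le C(1+|s|)^{-1/2}$. Summing over dyadic values of $|g-g'|$ yields $\psi(k)\le CK_2L|k|^{-\zeta/2}$ for $1\le|k|\le2^L$. Summing next over dyadic $\lambda$, we bound (2) by
$$CK_1K_2L^2\,2^{-L\min\{1,\alpha+\zeta/2\}}.$$

Suppose $\zeta\ge1$. Bound the first factor in (2) by one and use a Gaussian majorant again. Then (2) is at most
$$C\,\mathbb E\min\{1,2^{-L}/|g-g'|\}\le CK_2L2^{-L}.$$
In both cases the exponent is at least $\alpha+(1-\alpha)\zeta/2$. ∎

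The next lemma says that adding $X$ removes at least a fraction $\delta$ of the entropy deficit of any independent variable.

**Lemma A.2.** Let $X$ be admissible, of dimension $\delta$. Uniformly over all $\Gamma\in[0,1)^2$ independent of $X$,
$$H_t(X+\Gamma)\ge2\delta t+(1-\delta)H_t(\Gamma)-o(t).$$
Moreover, $H_t(|X|)/t$ converges to a limit that is at most $\delta$.

*Proof:* Let $p=\mathbb P(X\ne0)$. We may assume $p>0$. Let $X^*=re^{{\rm i}\theta}$ have the law of $X$ conditioned on $1/t\le|X|\le t$. The nonzero values excluded have probability $o(1)$, so they contribute $o(t)$ to each $H_s$ with $s\le t$.

On this annulus, polar coordinates distort distances by a factor $O(t)$. Hence $H_s(X^*)=H_s(r)+s+O(\log t)$. It follows that, uniformly in $s\le t$,
$$H_s(r)=\bar\alpha s+o(t),\qquad 2\delta=p(1+\bar\alpha),\qquad0\le\bar\alpha\le1. \tag{3}$$
In particular, $H_t(|X|)/t\to p\bar\alpha\le\delta$.

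By concavity, $H_t(X+\Gamma)\ge(1-p)H_t(\Gamma)+(p-o(1))H_t(X^*+\Gamma)$. It therefore suffices to prove
$$H_t(X^*+\Gamma)\ge(1+\bar\alpha)t+\tfrac12(1-\bar\alpha)H_t(\Gamma)-o(t). \tag{4}$$

*Step 1: slopes.* Fix an integer $J\ge2$ and put $M=J^{J^2+1}$. At a cost $O(M)$ we may assume that $M$ divides $t$.

Let $U$ be either $r$ or $\Gamma$, with law $\nu$ and real dimension $k=1$ or $2$. Its *label* $\lambda$ is the list of the integers
$$\lambda_s=\lfloor-\log\nu(Q_s(U))\rfloor,\qquad s=0,\ t/M,\ \dots,\ t.$$
Each has mean $O(t)$, so $H(\lambda)=O(M\log t)$.

The *slope* of an elementary interval $[s,s+t/M]$ is $\min\{k,(\lambda_{s+t/M}-\lambda_s)M/t\}$. The slope of a union of elementary intervals is the average of their slopes.

A cell at level $s$ has $2^{kt/M}$ subcells at level $s+t/M$. So the increment of $-\log\nu(Q_s(U))$ exceeds $kt/M+x$ with probability at most $2^{-x}$. Thus any interval $[s,s+L]$ made of elementary intervals satisfies
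$$L\,\mathbb E[\text{slope}]=H_{s+L}(U)-H_s(U)+O(M). \tag{5}$$

Take a uniform point of $[0,t]$. The slopes of the successive $J$-adic intervals containing it form a martingale with values in $[0,k]$. Its increments are orthogonal. Hence there is a generation $j\in\{1,\dots,J^2\}$ at which the increment to generation $j+1$ has mean square at most $5/J^2$, for $r$ and $\Gamma$ simultaneously.

Call the intervals of generation $j$ *windows*. Their length is $L=t/J^j$. For a window, let $D$ be the mean absolute difference between its slope and those of its $J$ children. The average of $\mathbb ED$ over the windows is $O(1/J)$.

*Step 2: mass bounds.* Fix a window $[s,s+L]$ of slope $z$, and condition on $\lambda$ and $Q=Q_s(U)$. For $0\le i\le J$, a cell at level $s'=s+iL/J$ has conditional probability at most
$$\frac{2\cdot2^{-(\lambda_{s'}-\lambda_s)}}{\mathbb P(\lambda\mid Q)}\le\frac{2\cdot2^{LD}\,2^{-z(s'-s)}}{\mathbb P(\lambda\mid Q)} .$$
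Rescale $Q$ to unit size. The conditional law then satisfies the hypothesis of Lemma A.1 with exponent $z$ and a constant $K_U$, where
$$\log K_U=LD+2L/J-\log\mathbb P(\lambda\mid Q)+O(1).$$
The sum of $\mathbb E\log K_U$ over all windows is $O(t/J)+O_J(\log t)$.

*Step 3: one window.* Suppose $s\ge L$. Write $\theta=\varphi+\omega$ modulo $2\pi$, where $\varphi$ is a uniform angle and $\omega$ is independent and uniform on $[0,2^{-s})$. Let $\mathcal F$ consist of $\varphi$, $Q_s(r)$, $Q_s(\Gamma)$ and both labels.

Given $\mathcal F$, the cell $Q_s(X^*+\Gamma)$ takes $t^{O(1)}$ values. Therefore
$$H_{s+L}(X^*+\Gamma)-H_s(X^*+\Gamma)\ge H_{s+L}(X^*+\Gamma\mid\mathcal F)-O(\log t).$$
We also have
$$e^{-{\rm i}\varphi}(X^*+\Gamma)=\big[r+{\rm Re}(e^{-{\rm i}\varphi}\Gamma)\big]+{\rm i}\big[r\omega+{\rm Im}(e^{-{\rm i}\varphi}\Gamma)\big]+O(t2^{-2s}).$$
Since $2s\ge s+L$, the rotation and the remainder change the entropy at level $s+L$ by $O(\log t)$.

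Given $(r,\Gamma,\varphi)$, the second bracket has entropy at least $L-\log t$ at this level. The first bracket is a function of $(r,\Gamma,\varphi)$, and Lemma A.1 applies to it. Let $\alpha$ and $\zeta$ be the slopes of the window for $r$ and $\Gamma$. The entropy increment over the window is then at least
$$L\,\mathbb E\big[1+\alpha+(1-\alpha)\zeta/2\big]-\mathbb E\log(K_rK_\Gamma)-O(\log t).$$

The slopes $\alpha$ and $\zeta$ are independent, and $\mathbb E\alpha=\bar\alpha+o(1)$ by (3) and (5). Sum over the windows and use (5) for $\Gamma$. Omitting the first window costs at most $2t/J$. This proves (4) with an additional error $O(t/J)$, and $J$ is arbitrary. ∎

*Proof of the theorem:* Let $\Gamma$ be any complex variable of finite variance, and let $\sigma$ be within a constant factor of $2^{-t}$, $t\ge0$. Put
$$u=H_t(\Gamma\mid Q_0(\Gamma)),\qquad c_0=H_0(\Gamma)-2t.$$
By (F1), every independent $W$ with bounded second moment satisfies
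$$h(W+\Gamma+\sigma Z)=c_0+H_t(W+\Gamma\mid Q_0(\Gamma))+O(1).$$
Applying Lemma A.2 within each unit cell, we obtain, uniformly in $\Gamma$,
$$\begin{aligned}
h(\Gamma+\sigma Z)&=c_0+u+O(1),\\
h(Z_1+\Gamma+\sigma Z)&=c_0+2t+O(1),\\
h(X+Z_1+\Gamma+\sigma Z)&=c_0+2t+O(1),\\
h(X+\Gamma+\sigma Z)&\ge c_0+2\delta t+(1-\delta)u-o(t)-O(1).
\end{aligned} \tag{6}$$
Consequently
$$h(X+\Gamma+\sigma Z)\ge\delta\,h(Z_1+\Gamma+\sigma Z)+(1-\delta)\,h(\Gamma+\sigma Z)-o(t)-O(1). \tag{7}$$
For $\sigma\ge1$, the same inequality holds with an error of at most one bit. Indeed, adding $X$ cannot lower the entropy, and adding $Z_1$ raises it by at most $\log(1+\sigma^{-2})$.

Start from the input $(1_{\{\ell\in S\}}Z_\ell)_\ell$ and replace its coordinates by the $a_\ell$, one at a time. Consider a coordinate whose column $\mathbf b$ is nonzero. The component of the output orthogonal to $\mathbf b$ does not involve this coordinate. Condition on that component and on $S\setminus\{\ell\}$.

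The parallel component, divided by $\|\mathbf b\|$, equals the coordinate plus $\Gamma+\sigma Z$. Here $\Gamma$ comes from the other coordinates, $\sigma=(\|\mathbf b\|\sqrt\gamma)^{-1}$, and the three terms are conditionally independent. By (7), the replacement lowers the output entropy given $S$ by at most $o(\log\gamma)$, uniformly.

Sum over the coordinates and subtract the entropy of the noise. ∎

## Appendix B: Proof of Theorem V.4

Logarithms are natural in this appendix. For a sequence $\phi$ on $\mathbb Z^d$, put $\hat\phi(x)=\sum_k\phi_ke^{2\pi{\rm i}k\cdot x}$. For open $E\subset\mathbb T^d$, let $\mathcal S(E)=\{\phi:\hat\phi\in C_c^\infty(E)\}$.

**Lemma B.1.** Let $E$ be open and $p<|E|$. Consider a sequence of random pairs $(\xi,M)$, with $\xi\in\mathbb C^{\mathbb Z^d}$ and $M\subset\mathbb Z^d$. Assume that:

- the moments $\mathbb E|\xi_k|^4$ are uniformly bounded;
- $M$ converges in law to a Bernoulli($p$) set;
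- $\xi_k1_{\{k\notin M\}}\to0$ in probability for each $k$;
- $\sum_k\bar\phi_k\xi_k\to0$ in probability for each $\phi\in\mathcal S(E)$.

Then $\mathbb E|\xi_0|^2\to0$.

*Proof:* First let $M$ be Bernoulli($p$). We claim that almost surely some $\phi\in\mathcal S(E)$ has $\phi_0=1$ and vanishes on $M\setminus\{0\}$.

Take a compact $E_0\subset E$ with $|E_0|>p$. Let $P$ be the projection onto $\mathcal H=\{u\in\ell^2:\hat u=0\text{ off }E_0\}$, and let $P'$ be the projection onto the closure of $P\ell^2(M)$.

The polar decomposition of $P1_M$ gives a partial isometry $U$ with $UU^*=P'$ and $U^*U\le1_M$. Its law is invariant under translations. Hence
$$\mathbb EP'_{00}=\sum_k\mathbb E|U_{0k}|^2=\sum_k\mathbb E|U_{-k,0}|^2\le p<|E_0|=P_{00}.$$
With positive probability, therefore, some $u\in\mathcal H$ vanishes on $M$ and has $u_0\ne0$.

Consider the larger event that some $u\in\mathcal H$ with $u_0\ne0$ vanishes on $M\setminus F$ for a finite set $F\ni0$. This is a tail event, so it has probability one.

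Exponentials are linearly independent on every open set. So for any small ball $E_1$ about $0$, there is $\chi\in\mathcal S(E_1)$ with $\chi_0=1/u_0$ and $\chi=0$ on $F\setminus\{0\}$. The product $\phi=u\chi$ has $\hat\phi=\hat u*\hat\chi\in C_c^\infty(E)$, which proves the claim.

Now let $(\xi,M)$ be a subsequential limit in law of the given pairs. Almost surely, $\xi$ vanishes off $M$ and $\sum_k(1+|k|)^{-d-1}|\xi_k|<\infty$. The moment bound lets us pass to the limit in the fourth assumption. By separability, almost surely $\sum_k\bar\phi_k\xi_k=0$ for all $\phi\in\mathcal S(E)$ at once. The claim gives $\xi_0=0$, and uniform integrability completes the proof. ∎

**Lemma B.2.** Fix $S$. Let $\Phi(\nu)$ be the mean of $F=\log\det(\mathbf I+\gamma\mathbf G_S)$ when the sensors form a Poisson process with finite intensity measure $\nu$. If $\nu$ is random, with finite mean $\bar\nu$, then $\mathbb E\Phi(\nu)\le\Phi(\bar\nu)$.

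*Proof:* We have $\Phi(\nu)=e^{-|\nu|}\sum_k\frac1{k!}\int F\,d\nu^{\otimes k}$, where $0\le F\le\gamma k$ for $k$ sensors. Differentiate termwise along $\bar\nu+s\mu$, with $\mu=\nu-\bar\nu$ and $0\le s\le1$. The first two derivatives are
$$\int\mathbb E\nabla_xF\,d\mu(x)\qquad\text{and}\qquad\iint\mathbb E\nabla_x\nabla_{x'}F\,d\mu(x)\,d\mu(x'),$$
where $\nabla_x$ is the change caused by adding a sensor at $x$.

Put $k(x,x')=\gamma\,\mathbf v_S(x)^{\sf H}(\mathbf I+\gamma\mathbf G_S)^{-1}\mathbf v_S(x')$. The determinant lemma gives
$$\nabla_x\nabla_{x'}F=\log(1-|c|^2)=-\sum_{j\ge1}\frac{|c|^{2j}}j,\qquad c=\frac{k(x,x')}{\sqrt{(1+k(x,x))(1+k(x',x'))}}.$$
The kernel $c$ is positive semidefinite. By Schur's product theorem, so is every $|c|^{2j}$. Hence the second derivative is nonpositive, and
$$\Phi(\nu)\le\Phi(\bar\nu)+\int\mathbb E_{\bar\nu}\nabla_xF\,d(\nu-\bar\nu).$$
Average over $\nu$. ∎

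*Proof of the theorem:* We express the sampling density as an average of profiles for which the bands can be decoded one after another.

*Step 1: step functions.* Moving one sensor changes $N\eta_n$ by at most $2$. A maximal coupling then shows that $\eta_n$ is Lipschitz in $f\in L^1$, uniformly in $n$ and $\gamma$. The same holds for $R$. We may thus assume that $f$ is constant on each of $J$ congruent cubes, with $J$ as large as we wish.

Order the bands so that $p_1\ge\dots\ge p_K$. Put $t_r=w_1+\dots+w_r$ and $J_i=\lfloor p_iJ\rfloor+1$. Let $\rho_j$ be the value of $\rho/(1+2\varepsilon)$ on cube $j$. For small $\varepsilon$ and large $J$, condition (1) gives
$$\sum_{i\le r}w_iJ_i\le\sum_j\min\{t_r,\rho_j\},\qquad r=1,\dots,K. \tag{8}$$
In particular, $J_1\le J$.

*Step 2: majorization.* Define $u_j=\sum_iw_i1_{\{j\le J_i\}}$. We claim that $(\rho_j)$ dominates, coordinatewise, a convex combination of permutations of $(u_j)$.

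By the separation theorem, it suffices to show $\sum_j c_j\rho_j\ge\min_\pi\sum_j c_ju_{\pi(j)}$ for every $c\ge0$. The opposite ordering minimizes the right-hand side for all level sets of $c$ at once. So it suffices to treat the indicator of a set $I$.

Let $r$ be the last index with $J_r>J-|I|$. If there is none, the minimum is zero. Otherwise it equals $\sum_{i\le r}w_iJ_i-t_r(J-|I|)$, which by (8) is at most $\sum_{j\in I}\rho_j$. This proves the claim.

*Step 3: a lattice network.* Fix one permutation of $(u_j)$ and regard it as a step function $u(x)$. Let $E_r$ be the union of the open cubes on which $u\ge t_r$. Then $|E_r|=J_r/J>p_r$.

Choose an integer $L\ge2$ such that $e^{-(1+\varepsilon)s}<1-s$ for $0<s\le L^{-d}$. Let $\mathcal L=z+(Ln)^{-1}\mathbb Z^d\subset\mathbb T^d$, with $z$ uniform. At each $x\in\mathcal L$, place an independent Poisson number of sensors with mean $(1+\varepsilon)L^{-d}u(x)$. We show that $\eta_n$ is negligible for this network.

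Let $\mathbf a$ be standard Gaussian on $S$ and zero elsewhere. Let $\mathbf a'$ be a conditionally independent copy, given $S$, the network and the data, and put $\mathbf e=\mathbf a-\mathbf a'$. Given $S$ and the network, $\mathbf e$ is Gaussian with covariance at most $2\mathbf I$. Also $\mathbb E\|\mathbf e\|^2=2N\eta_n$. Comparing both copies with the data gives
$$\mathbb E\sum_{x\text{ occupied}}|s_{\mathbf e}(x)|^2=O(N/\gamma).$$

Take any sequence with $n\to\infty$ and $\gamma\to\infty$. We prove by downward induction on $r$ that $\mathbf e$ has expected energy $o(N)$ on $\Lambda_r$.

Let $\mathbf g$ be the restriction of $\mathbf e$ to the first $r$ bands. By the induction hypothesis, $\mathbb E\|\mathbf e-\mathbf g\|^2=o(N)$. Since $\sum_{x\in\mathcal L}|s_{\mathbf e-\mathbf g}(x)|^2=L^d\|\mathbf e-\mathbf g\|^2$, we get
$$\mathbb E\sum_{x\text{ occupied}}|s_{\mathbf g}(x)|^2=o(N). \tag{9}$$

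We first apply Lemma B.1 in space. Given $\mathcal L$, the point $z$ is uniform on $\mathcal L$. Condition on $z$ lying in a fixed cube of $E_r$. Take $\xi_k=s_{\mathbf g}(z+k/(Ln))$, and let $M$ index the unoccupied points. Let $E$ be the complement of the closure of $-(\Omega_1\cup\dots\cup\Omega_r)/L$.

The fourth assumption holds exactly, and the third follows from (9). The limiting density of $M$ is at most $e^{-(1+\varepsilon)t_rL^{-d}}$, which is less than $1-t_rL^{-d}=|E|$. The lemma gives
$$\mathbb E\sum_{x\in\mathcal L\cap E_r}|s_{\mathbf g}(x)|^2=o(N). \tag{10}$$

We next apply the lemma in frequency. Extend $\mathbf g$ by zero. For $\phi\in\mathcal S(E_r)$ and $\ell\in\Lambda$, put
$$c_\ell=\sum_k\bar\phi_kg_{\ell+k},\qquad\tilde c_\ell=(Ln)^{-d}\sum_{x\in\mathcal L}\overline{\hat\phi(x)}\,\hat g(x)\,e^{-2\pi{\rm i}\ell\cdot x}.$$
The difference consists of aliased terms, which involve only the $\phi_k$ with $|k|_\infty>n$. It therefore tends to zero in mean square, uniformly in $\ell$. By the discrete Parseval identity,
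$$\sum_{\ell\in\Lambda}|\tilde c_\ell|^2\le L^{-d}\sum_{x\in\mathcal L}|\hat\phi(x)s_{\mathbf g}(x)|^2 .$$
By (10), the right-hand side has mean $o(N)$.

Choose $\ell$ uniformly in $\Lambda_r$, and apply Lemma B.1 with $\xi_k=g_{\ell+k}$, $M=S-\ell$ and $E=E_r$. This completes the induction.

*Step 4: averaging.* For any of these networks, let $F_n(\gamma)=\frac1N\mathbb E\log\det(\mathbf I+\gamma\mathbf G_S)$. Then
$$F_n(\gamma)=F_n(1)+\int_1^\gamma\Big(\frac{\mathbb E|S|}N-\eta_n(s)\Big)\frac{ds}s,\qquad0\le F_n(1)\le C. \tag{11}$$

Choose the permutation at random, with the weights of Step 2. Let $\eta_n^{\rm lat}$ refer to the resulting lattice network. Its intensity has mean
$$\bar\nu\le\frac{1+\varepsilon}{1+2\varepsilon}\,N\rho\,dx.$$
Let $\bar\eta_n$ refer to a Poisson network of intensity $\bar\nu$. Lemma B.2, equation (11) and the monotonicity of $\bar\eta_n$ give
$$\bar\eta_n(\gamma)\log\gamma\le C+\int_1^\gamma\eta^{\rm lat}_n(s)\,\frac{ds}s .$$
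Since $0\le\eta_n^{\rm lat}\le1$, Step 3 shows that $\bar\eta_n$ is negligible.

Finally, this Poisson network can be coupled so that it is a subset of the $m$ sensors with probability tending to one. Adding sensors decreases the trace. ∎

## Appendix C: Proof of Theorem V.1

For a nonempty set $B$ of bands, let $\Lambda_B=\bigcup_{i\in B}\Lambda_i$. A subscript $B$ denotes restriction to $\Lambda_B$.

**Lemma C.1.** There is a projection $\Pi$ on $\mathbb C^{\Lambda_B}$, depending only on $\mathbf x$, such that $\mathbb E\,{\rm Tr}(\Pi^\perp\mathbf G_B\Pi^\perp)=o(N)$ and ${\rm rank}\,\Pi\le NR(w(B))+o(N)$. The rank bound holds in probability and in mean.

*Proof:* Let $E=\{\rho>w(B)\}$ and $\mathbf T=N\int_E\mathbf v_B\mathbf v_B^{\sf H}\,dx$. Then $0\le\mathbf T\le\mathbf I$ and ${\rm Tr}\,\mathbf T=|E||\Lambda_B|$.

The entries of $\mathbf T$ are Fourier coefficients of $1_E$. For fixed $k$ we have $|\Lambda_B\cap(\Lambda_B+k)|/|\Lambda_B|\to1$. Parseval's identity therefore gives ${\rm Tr}(\mathbf T-\mathbf T^2)=o(N)$.

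The spectral projection $\Pi_1$ of $\mathbf T$ for $[1/2,1]$ thus has rank at most $|E||\Lambda_B|+o(N)$, and $\int_E\|\Pi_1^\perp\mathbf v_B\|^2dx\to0$. The integrand is at most one, so the last limit also holds with the weight $f$.

Let $\Pi$ project onto the span of the range of $\Pi_1$ and the vectors $\mathbf v_B(x_q)$ with $x_q\notin E$. The number of these vectors is $N\int_{E^c}\rho+o(N)$. ∎

*Upper bound.* Let $t=\lfloor\frac12\log\gamma\rfloor$. By independence and the chain rule,
$$N\mathcal I_n\le I(\mathbf a_{B^c};\mathbf y\mid\mathbf x,\mathbf a_B)+I(\mathbf a_B;\mathbf y\mid\mathbf x,\mathbf a_{B^c}).$$
Given their cells $Q_t$, the harmonics are independent, with variance $O(1/\gamma)$. So the first term is at most $\sum_{\ell\notin\Lambda_B}H_t(a_\ell)+O(N)$.

The second term vanishes for empty $B$. Otherwise it is at most $\mathbb E\log\det(\mathbf I+C\gamma\mathbf G_B)$. By Fischer's inequality and ${\rm Tr}\,\mathbf G=m$, this is at most
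$$\mathbb E[{\rm rank}\,\Pi]\log\gamma+O(N)+C'\gamma\,\mathbb E\,{\rm Tr}(\Pi^\perp\mathbf G_B\Pi^\perp).$$
Divide by $N\log\gamma$, let $n\to\infty$ and then $\gamma\to\infty$, and minimize over $B$.

*Lower bound.* The function $R$ is concave and nondecreasing, so (F3) applies to $B\mapsto R(w(B))$ with $c_i=w_i\delta_i$. Shrinking a maximizer by a factor $1-\varepsilon$ gives a subcritical vector with $p_i\le\delta_i$ and $\sum_i w_ip_i=(1-\varepsilon)\Delta$.

The columns of $\mathbf A$ have norm $\sqrt{m/N}$, so Theorem V.3 applies for every $\mathbf x$. The log-determinant in that theorem does not increase when the probabilities $\delta_i$ are lowered to $p_i$. Theorem V.4 and (11) now give
$$\liminf_{\gamma\to\infty}\,\liminf_{n\to\infty}\ \mathcal I_n(\gamma)/\log\gamma\ge(1-\varepsilon)\Delta .$$
Let $\varepsilon\to0$. ∎

## Appendix D: Proof of Theorem V.2

Let $t=\lfloor\frac12\log\gamma\rfloor$. Let $\mathbf a'$ be a conditionally independent copy of $\mathbf a$ given $(\mathbf x,\mathbf y)$, and put $\mathbf e=\mathbf a-\mathbf a'$. Then
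$${\rm Re}\,\mathbb E\langle\mathbf e,\mathbf a\rangle=N\,{\rm MMSE}_n,\qquad\mathbb E\langle\mathbf e,\mathbf G\mathbf e\rangle\le4m/\gamma. \tag{12}$$

### Parts (a) and (b)

Fix $\ell$, and split $\mathbf y$ along the $\ell$-th column of $\mathbf A$, as in Appendix A. Let $\omega_\ell$ consist of $\mathbf x$ and the orthogonal component. The rest of the data is $a_\ell+\Gamma_\ell+\sigma Z$, with $\sigma^2=N/(m\gamma)$. The variables $a_\ell$, $Z$ and $(\Gamma_\ell,\omega_\ell)$ are independent. Put
$$u_\ell=H_t\big(\Gamma_\ell\mid Q_0(\Gamma_\ell),\omega_\ell\big).$$

*Step 1: the quantity $\frac1{Nt}\sum_\ell u_\ell$ is negligible.*

Let $T$ be a Bernoulli($\varepsilon$) subset of $\Lambda$. Add an independent standard Gaussian variable to each $a_\ell$ with $\ell\in T$. The new laws are admissible, with dimensions $\delta_i+\varepsilon(1-\delta_i)$. For small fixed $\varepsilon$, these dimensions are still subcritical.

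Write $\delta_\ell$ for the dimension of $a_\ell$. By Theorem V.1, the entropy of the data given $\mathbf x$ rises by $2t\varepsilon\sum_\ell(1-\delta_\ell)$, up to $Nt$ times a negligible quantity. Conditioning on $T$ changes this entropy by at most $N$.

By (F2) and the last two lines of (6), the rise given $T$ is at most
$$\varepsilon\sum_\ell(1-\delta_\ell)(2t-u_\ell)+N\,o(t).$$
Subcriticality implies $\delta_i<1$ for every $i$. Comparing the two expressions proves the claim.

*Step 2: harmonics whose amplitude lies in a small set.*

Fix small $\tau,\kappa>0$ and let $L=\lfloor\tau t\rfloor$. Consider the intervals of level $t$ whose conditional probability under $|a_\ell|$, given their ancestor at level $t-L$, is at least $2^{-(1-4\kappa)L}$. Let $\mathcal C_\ell$ be their union. It occupies at most a fraction $2^{-4\kappa L}$ of each ancestor. We claim that
$$\frac1N\sum_\ell\mathbb P\big(|a_\ell|\in\mathcal C_\ell,\ |e_\ell|>2^{1+L-t}\big)\quad\text{is negligible.} \tag{13}$$

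Given $\omega_\ell$, call a cell of level $t$ *likely* if its probability under $\Gamma_\ell$, conditioned on the unit cell containing it, is at least $2^{-\kappa L}$. A unit cell contains at most $2^{\kappa L}$ likely cells.

Define $\Gamma'_\ell$ and $Z'$ from $\mathbf a'$ and the data, so that
$$a'_\ell=a_\ell+\Gamma_\ell-\Gamma'_\ell+\sigma(Z-Z').$$
The primed variables have the same joint law with $\omega_\ell$ as the unprimed ones. By Markov's inequality, $\Gamma'_\ell$ lies in a likely cell except with probability $u_\ell/(\kappa L)$. By Step 1, the average of this bound over $\ell$ is negligible.

With probability $1-o(1)$, the moduli of $a_\ell,a'_\ell,Z,Z'$ are at most $t$, and $|a_\ell|\notin(0,1/t)$. On all these events,
$$a'_\ell=a_\ell+g+O(t2^{-t})$$
for some $g$ in a list of $O(t^22^{\kappa L})$ points. The list depends only on $(\Gamma_\ell,\omega_\ell)$, so it is independent of $a_\ell$.

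Fix $g$ with $|g|\ge2^{L-t}$, and condition on $r=|a_\ell|\ge1/t$. The modulus $\varrho=|a_\ell+g|$ ranges over an interval of length $2\min\{r,|g|\}$, which is at least $2^{L-t}$ for large $t$. The $O(t2^{-t})$-neighborhood of $\mathcal C_\ell$ occupies a fraction $O(t2^{-4\kappa L})$ of that interval.

The angle $\vartheta$ between $a_\ell$ and $g$ is uniform. From $\varrho^2=r^2+|g|^2+2r|g|\cos\vartheta$ we get $|d\cos\vartheta/d\varrho|\le2/\min\{r,|g|\}$. Also, $\cos\vartheta$ falls in a set of measure $\mu$ with probability $O(\sqrt\mu)$. Hence $\varrho$ lies in that neighborhood with probability $O(\sqrt t\,2^{-2\kappa L})$.

A union bound over the list now shows that the event
$$\big\{|a'_\ell|\in\mathcal C_\ell,\ a_\ell\ne0,\ |e_\ell|>2^{1+L-t}\big\} \tag{14}$$
has negligible average probability.

Exchanging the two copies handles the part of (13) where $a'_\ell\ne0$. If the law has an atom at zero, then $0\in\mathcal C_\ell$ for large $t$, and the part where $a'_\ell=0$ is contained in (14). This proves (13).

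For thin amplitudes, $\limsup_t\mathbb P(|a_\ell|\notin\mathcal C_\ell)$ is at most the probability that the limit in Definition IV.1 is at least $1-4\kappa$. This tends to zero with $\kappa$. Since $\tau$ is arbitrary, the estimator $\hat{\mathbf a}=\mathbf a'$ proves (b).

*Step 3: the remaining harmonics.*

For general amplitudes, Markov's inequality and the last assertion of Lemma A.2 give
$$\mathbb P(|a_\ell|\notin\mathcal C_\ell)\le\frac{H_t(|a_\ell|)-H_{t-L}(|a_\ell|)}{(1-4\kappa)L}\le\frac{\delta_\ell}{1-4\kappa}+o(1).$$
Choose $\kappa$ and a subcritical vector $(p_i)$ with $p_i>\delta_i/(1-4\kappa)$. Using independent coins, enlarge $\{\ell:|a_\ell|\notin\mathcal C_\ell\}$ to a set $S$ with inclusion probabilities exactly $p_i$.

By (13) and uniform integrability, $\frac1N\mathbb E\|\mathbf e_{S^c}\|^2$ is negligible. Given $(S,\mathbf x)$, the entries of $\mathbf a_S$ are independent and centered. Their variances are bounded uniformly in $n$ and $\gamma$.

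Fix $\lambda,M>0$. Obtain $\mathbf G'$ from $\mathbf G$ by replacing its eigenvalues above $M$ by zero. This changes at most $m/M$ eigenvalues. Let $\mathbf b=(\mathbf G'_S+\lambda\mathbf I)^{-1}\mathbf a_S$, extended by zero. Then
$$\langle\mathbf e,\mathbf a\rangle=\langle\mathbf e,\mathbf G'\mathbf b\rangle+\langle\mathbf e_{S^c},\mathbf a-\mathbf G'\mathbf b\rangle+\langle\mathbf e,\lambda\mathbf b\rangle .$$

We have $\|\mathbf b\|\le\|\mathbf a\|/\lambda$, $\|\mathbf G'\|\le M$ and $\mathbf G'\le\mathbf G$. By (12) and the bound on $\mathbf e_{S^c}$, the means of the first two terms are negligible after division by $N$. For the third term,
$$\mathbb E\|\lambda\mathbf b\|^2\le C\,\mathbb E\,{\rm Tr}(\mathbf I+\mathbf G'_S/\lambda)^{-1}\le C\big(N\eta_n(1/\lambda)+m/M\big).$$
By the Cauchy–Schwarz inequality and Theorem V.4, its contribution vanishes as $\lambda\to0$ and $M\to\infty$. Together with (12), this proves (a). ∎

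### Part (c)

Suppose that the harmonics are recoverable at the noise level. Let $s=\lfloor(\frac12-\varepsilon)\log\gamma\rfloor$ and $\pi_\ell=\mathbb P(|\hat a_\ell-a_\ell|>2^{-s})$. Conditioning on this error event and on $Q_0(a_\ell)$ gives
$$H(Q_s(a_\ell)\mid\hat a_\ell)\le2s\pi_\ell+O(1).$$
The harmonics are independent of each other and of $\mathbf x$, so
$$N\mathcal I_n\ge\sum_\ell\big[H_s(a_\ell)-2s\pi_\ell-O(1)\big].$$
Theorem V.1 then gives $\Delta\ge(1-2\varepsilon)\bar\delta$ for every $\varepsilon>0$. But $\Delta<\bar\delta$ for a supercritical vector. ∎

### Part (d)

Let $B$ be a set of bands that witnesses supercriticality. For $i\in B$, write $P_i=p_i\mu_i+(1-p_i)\mu_i'$, where $\mu_i$ has bounded density and bounded support. This can be done with $\sum_{i\in B}w_ip_i>R(w(B))+2c$ for some $c>0$.

Reveal to the sink the set $S\subset\Lambda_B$ of harmonics drawn from the $\mu_i$, together with all harmonics outside $S$. Let $\Pi$ be as in Lemma C.1. With probability tending to one, $\mathbb C^S\cap\ker\Pi$ contains a subspace $\mathcal K$ of dimension $\lceil cN\rceil$. Write $\mathbf a_S=\mathbf b+\mathbf b'$, with $\mathbf b\in\mathcal K$ and $\mathbf b'\perp\mathcal K$, and reveal $\mathbf b'$ too.

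Condition on $(S,\mathbf x)$. Bounded densities give $h(\mathbf a_S)\ge-CN$, and bounded variances give $h(\mathbf b')\le CN$. Moreover,
$$I(\mathbf b;\mathbf y\mid\mathbf b',\mathbf a_{S^c})\le C\gamma\,{\rm Tr}(\Pi^\perp\mathbf G_B\Pi^\perp),$$
which for fixed $\gamma$ is $o(N)$ in probability.

With probability tending to one, the entropy of $\mathbf b$ given all the information at the sink is therefore at least $-(2C+1)N$. The constant $C$ does not depend on $\gamma$. Gaussian vectors maximize entropy at a given mean square, and $\dim\mathcal K\ge cN$. So the mean square error in $\mathbf b$ is at least $c'N$, with $c'>0$ independent of $\gamma$. ∎
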